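\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[section]{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\OO}{\mathcal{O}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\xhat}{\widehat{\mathbf{x}}}
\newcommand{\FILL}{\mathrm{FILL}}

\title{Step--Work Trade-offs for Segmented Operations\\ using Matrix Multiplications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The MMV-RAM model of Sobczyk, Sorrentino and Zouzias describes an AI accelerator by an AC[0] vector unit and a Matrix Multiplication Unit (MMU) of width $s$. Their main theorem computes the segmented scan of $n$ integers of magnitude at most $M$, on words of $B=\Theta(\log(nM))$ bits, in $\OO(\log_s n)$ steps and $\OO(\MM(n/s)+nB(s+B/s))$ work, where $\MM(r)$ is the cost of sending $r$ rows through the MMU. The accompanying lower bound concerns only algorithms that never use the MMU.

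For all $2\le s\le n$, we improve the bounds to $\OO(1+\log_{sB}n)$ steps and $\OO(\MM(n/s)+nB)$ work, and show that this step count is optimal among all algorithms with polynomial work. We then reduce the term $\MM(n/s)$ itself. If $s\le\sqrt n$, $B\le n^{1/\log\log n}$, and an MMU row costs between $s^2B$ and $(sB)^{\OO(1)}$, we determine the optimal number of steps, up to a constant factor, for \emph{every} polynomial work budget above a constant multiple of $nB$. Under these assumptions and for polynomially bounded entries, $\OO(nB)$ total work, MMU included, is compatible with the optimal step count if and only if $\log s=\OO(\sqrt{\log n\log\log n})$. The same results hold for segmented sums that are left at the ends of their segments. For sums packed into consecutive positions we obtain the optimal step count with a larger work bound.
\end{abstract}

\section{Introduction}\label{sec:intro}

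Most of the arithmetic power of a current AI accelerator sits in its Matrix Multiplication Units (MMUs), which operate next to more conventional Vector Units (VCUs). It is natural to ask how much of this power is available to computations that do not look like dense matrix products. Segmented scans and sums are a standard test case, since many irregular parallel algorithms are built from them~\cite{blelloch,sengupta}.

Scans and reductions were mapped to matrix units by Dakkak et al.~\cite{dakkak}. Zouzias and McColl~\cite{zm} gave a scan of depth $\OO(\log_s n)$ in the TCU model~\cite{tcu}, and scans on Ascend accelerators were studied in~\cite{ascend}. Sobczyk, Sorrentino and Zouzias~\cite{ssz} then introduced MMV-RAM, which accounts for both kinds of unit. In one step its MMU multiplies an $r\times s$ matrix by an $s\times s$ matrix, at a cost $\MM(r)$ proportional to $r$, or its VCU evaluates an AC[0] circuit, at a cost equal to the number of wires. Their main result~\cite[Thms.~1.1 and~4.3]{ssz} is a segmented scan with
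\begin{equation}\label{eq:old}
\OO(\log_s n)\text{ steps}\qquad\text{and}\qquad \OO\left(\MM(\tfrac ns)+nB(s+\tfrac Bs)\right)\text{ work},
\end{equation}
where $B$ is the word length. They compare it with the $\Omega(\log n/\log\log n)$ steps that H\aa stad's theorem~\cite{hastad86} imposes on vector-only algorithms with polynomial work. To our knowledge, \eqref{eq:old} is the best bound available in this model.

Two questions remain. The lower bound does not apply to algorithms that use the MMU, so it does not tell us whether $\log_s n$ steps are necessary. Also, the work in~\eqref{eq:old} exceeds the output size $nB$ by a factor of at least $s+B/s$. If the MMU is charged the bit operations of the schoolbook method, the term $\MM(n/s)$ alone is $\Theta(nsB^2)$. One would like to know how much of this work is needed.

\subsection{Contributions}

We address both questions with matching upper and lower bounds. Let $\kappa=\MM(1)/(sB)$ be the cost of the MMU per output bit, so that $\MM(n/s)=\kappa nB$.

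\begin{theorem}[Informal, see Thms.~\ref{thm:segscan} and~\ref{thm:tradeoff}]\label{thm:informal}
Consider the segmented scan of $n$ integers of magnitude at most $M$ in MMV-RAM, with $2\le s\le n$ and $B=\Theta(\log(nM))$.
\begin{enumerate}
\item[(a)] It can be computed with
\[
\OO(1+\log_{sB}n)\text{ steps}\qquad\text{and}\qquad\OO\left(\MM(\tfrac ns)+nB\right)\text{ work}.
\]
Every algorithm with work at most $2^{(sB)^{\OO(1)}}$ needs $\Omega(1+\log_{sB}n)$ steps, whichever units it uses.
\item[(b)] Suppose also that $s\le\sqrt n$, $B\le n^{1/\log\log n}$ and $s\le\kappa\le(sB)^{\OO(1)}$. There is a constant $C$ such that, for every total work budget $CnB\le W\le n^{\OO(1)}$, the optimal number of steps is
\[
\Theta\left(\frac{\log n}{\log(sB)}+\frac{\log K}{\log\log(4\kappa)}\right),
\qquad\text{where } K=\max\left\{1,\frac{\MM(n/s)}{W}\right\}.
\]
\end{enumerate}
\end{theorem}

Part~(b) is the main result. For example, let $M\le n^{\OO(1)}$ and $\log s=\OO(\sqrt{\log n\log\log n})$, with $\kappa$ as in~(b). Then the entire work bound in~\eqref{eq:old} can be replaced by $\OO(nB)$, while the number of steps becomes $\OO(\log n/\log(s\log n))$. Both bounds are optimal, and for larger $s\le\sqrt n$ the two optima cannot be attained together (Corollary~\ref{cor:linear}).

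The contributions, and the earlier ideas on which they rest, are as follows.
\begin{enumerate}
\item We prove lower bounds for adaptive, randomized algorithms that use all units. The bound in~(a) is a short consequence of known parity bounds; see Kumar~\cite{kumar} for stronger statements about AC[0] with additional gates. The bound in~(b) treats the output of the MMU as help bits for computing many disjoint parities. The link between help bits and product theorems is due to Nisan, Rudich and Saks~\cite{nrs}, for decision trees. The closest results for circuits are the compression lower bounds of Dubrov and Ishai~\cite{di} and of Chattopadhyay and Santhanam~\cite{cs}. As in the latter, we fix a transcript and apply a correlation bound.

\item We give algorithms that meet these bounds. They keep the speculate-and-revert structure of~\cite{ssz}, but perform the reversion in the carry chains of the MMU. When work is scarce, they first shorten the input on the VCU. Three known techniques are used: summing packed fields by an integer multiplication~\cite{fw}, propagating bits along runs by an integer addition~\cite{myers,bh}, and the constant-depth addition circuits of~\cite{cfl,csv}.

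\item Theorem~\ref{thm:informal} also holds for segmented sums stored at the ends of their segments. For sums packed into consecutive positions, the work bound proved in~\cite[Thm.~4.2]{ssz} is $\OO(\MM(n/s)+nB(n+B))$. For every fixed $\varepsilon>0$ we obtain the optimal step count with $\OO(\MM(n/s)+nB(sB)^\varepsilon\log n)$ work (Theorem~\ref{thm:packed}). We do not claim that this last work bound is optimal.
\end{enumerate}
The results are asymptotic and, like~\cite[Thm.~4.3]{ssz}, rely on dedicated AC[0] instructions.

\subsection{Notation}

Vectors and matrices are written in bold and indexed from zero. Logarithms have base two unless a base is shown, and the iterated logarithm $\log^*$ is taken to be at least $1$. The $s\times s$ identity is $\mathbf I_s$, and $\mathbf U_s$ is the $s\times s$ matrix with ones on and above the diagonal and zeros below. The bracket $[P]$ is $1$ if $P$ holds and $0$ otherwise.

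Throughout, $2\le s\le n$, the entries of the input have magnitude at most $M\ge1$, and
\[
b=\lceil\log(nM)\rceil+2,\qquad 8b\le B=\OO(b).
\]
A sum of input entries has magnitude at most $2^{b-2}$, so it is determined by its residue modulo $2^b$. Our algorithms work with these residues, represented in $\{0,\dots,2^b-1\}$. In two's complement, the conversions at the start and the end are a truncation and a sign extension.

\subsection{Outline}

Section~\ref{sec:background} defines the problems and states the circuit results that we use. Section~\ref{sec:model} describes the cost model and proves the lower bounds. Section~\ref{sec:algorithms} presents the algorithms and the trade-off, and Section~\ref{sec:conclusion} concludes. Circuit details are in the appendix.

\section{Background and definitions}\label{sec:background}

The \emph{scan} of a vector $\vx$ is the vector $\xhat$ with $\xhat(i)=\sum_{j\le i}\vx(j)$.

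\begin{problem}[Segmented scan]
The input is an integer vector $\vx$ and a boolean vector $\vf$, both of length $n$. Without loss of generality $\vf(0)=1$. Let $a(i)$ be the largest $j\le i$ with $\vf(j)=1$. The output is the vector $\vz$ with $\vz(i)=\sum_{j=a(i)}^{i}\vx(j)$.
\end{problem}

A \emph{segment} is a maximal interval on which $a$ is constant. The \emph{in-place segmented sum} agrees with $\vz$ at the last position of each segment and is zero elsewhere. The \emph{packed segmented sum} lists the segment totals consecutively, in order, followed by zeros. We refer to these as the \emph{three segmented problems}.

We compute prefix products in two monoids besides $(\mathbb Z/2^b\mathbb Z,+)$. The \emph{segmented monoid} is $\{0,1\}\times\mathbb Z/2^b\mathbb Z$ with
\[
(f,x)\circ(g,y)=(f\vee g,\;y+(1-g)x).
\]
The prefix products of the pairs $(\vf(i),\vx(i))$ are the pairs $(1,\vz(i))$. The \emph{selection monoid} is $\{\bot,0,1\}$, where $e\circ e'=e$ if $e'=\bot$, and $e\circ e'=e'$ otherwise. A product in this monoid is its last factor different from $\bot$, if there is one.

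In any monoid, the prefix products of $m$ elements can be found by the standard \emph{contraction with block length $k$} (see~\cite{blelloch,sengupta,ssz}):
\begin{enumerate}
\item Cut the sequence into blocks of length $k$, the last possibly shorter, and compute the \emph{local} prefix products inside each block.
\item Compute the prefix products of the \emph{contracted} sequence of the $\lceil m/k\rceil$ block products.
\item \emph{Update} each local product outside the first block, multiplying it on the left by the product of all earlier blocks.
\end{enumerate}
Steps 1 and 3 together are called a \emph{round}.

\subsection{Circuits}

Circuits have $\neg$ gates and $\wedge,\vee$ gates of unbounded fan-in, and may use constants. The \emph{size} of a circuit is its number of wires. Our lower bounds use one imported theorem, due to Impagliazzo, Matthews and Paturi. H\aa stad~\cite{hastad14} independently proved a similar bound.

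\begin{theorem}[Weakened form of {\cite[Thm.~1.3]{imp}}]\label{thm:imp}
There is an absolute constant $C_0\ge2$ with the following property. For $c,d\ge2$ let $\Lambda(c,d)=(C_0\,d\log(cd))^{C_0d}$. If $N\ge\Lambda(c,d)$ and $g:\{0,1\}^N\to\{0,1\}$ has a circuit of depth at most $d$ with at most $cN$ gates, then for uniform $y$,
\[
\left|\EE\,(-1)^{g(y)+y_1+\dots+y_N}\right|\le 2^{-N/\Lambda(c,d)}.
\]
\end{theorem}

The bound in~\cite{imp} is $2^{-N/\OO(\log c+d\log d)^{d-1}}$, for layered circuits. Layering multiplies the depth by $\OO(1)$ and the number of gates by $\OO(d)$, which $C_0$ absorbs. It matters for us that $\Lambda$ depends on the ratio $c$ and not on $N$.

The algorithms use the following special case of the results of Chandra, Fortune and Lipton. A proof is included in Appendix~\ref{app:selection}.

\begin{lemma}[\cite{cfl}]\label{lem:cfl}
The prefix products of $m$ elements of the selection monoid can be computed
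\begin{enumerate}
\item[(i)] by a uniform constant-depth circuit of size $\OO(m\log^*m)$, or
\item[(ii)] by a sequence of $\OO(\log^*m)$ uniform constant-depth circuits of total size $\OO(m)$.
\end{enumerate}
The same bounds hold for the addition of two $m$-bit integers.
\end{lemma}

\section{MMV-RAM: The model and its limits}\label{sec:model}

\subsection{Work/depth cost model}\label{sec:cost}

We use the model of~\cite[Section~3]{ssz}. Each step executes one instruction on the scalar unit, the VCU or the MMU.
\begin{itemize}
\item A vector instruction applies a circuit from a fixed set of uniform, constant-depth, polynomial-size families to vectors of words or bits. It may take $\OO(1)$ integer arguments, as the shift instructions in~\cite{ssz} do. Its cost is the size of the circuit, and the sum of these costs is the \emph{vector work}. A \emph{rewiring} is an instruction that only copies bits, or writes constants, to positions that do not depend on the data.
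\item A matrix instruction multiplies an $r\times s$ matrix by an $s\times s$ matrix, both with $B$-bit entries. We say that it uses $r$ \emph{rows}. As in~\cite{ssz}, its cost is linear: $\MM(r)=r\MM(1)$. We assume $\MM(1)\ge s^2B$, since the right operand has to be read. Thus $\kappa=\MM(1)/(sB)\ge s$.
\end{itemize}
An algorithm with vector work $V$ that uses $R$ rows in total has \emph{work} $V+\MM(R)$. Constant matrices such as $\mathbf U_s$ are regarded as given; our algorithms need $\OO(1)$ of them. Writing the output of a segmented scan already takes $\Omega(nB)$ work.

For the lower bounds we must make the control flow explicit. The machine has a \emph{control state} of $\OO(1)$ words, including the program counter. This state determines the next instruction, its arguments, and the addresses and lengths of its operands. A scalar instruction reads $\OO(1)$ words and may change the control state and $\OO(1)$ words by an arbitrary function of these words and the state. The other instructions advance the control state independently of the data. Input and output occupy fixed addresses, and the rest of the initial configuration does not depend on the input.

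The lower bounds allow non-uniform vector instructions and random bits in the initial memory. A randomized algorithm must respect its resource bounds on every run and be correct with probability at least $2/3$ on every input. Given a distribution on inputs, we may then fix the random bits so that the success probability over that distribution is at least $2/3$. All our algorithms are deterministic, and their instruction sequence does not depend on the data.

\subsection{A step lower bound in the presence of the MMU}

The \emph{trace} of a run is its sequence of control states. Fixing the trace turns an algorithm into a circuit.

\begin{lemma}\label{lem:trace}
Consider a deterministic algorithm with at most $T$ steps, vector work at most $V$, and at most $R$ rows. It has $2^{\OO(TB)}$ traces. For each trace $\pi$ there is a circuit $\mathcal C_\pi$ of depth $\OO(T)$ that consists of
\begin{itemize}
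\item ordinary gates with at most $V$ incoming wires in total, and
\item at most $RsB+\OO(TB)$ \emph{special} gates, each computing some function of $\OO(sB)$ bits.
\end{itemize}
The circuit computes a sequence of control states, which equals $\pi$ exactly on the inputs with trace $\pi$. On these inputs it also computes the output of the algorithm.
\end{lemma}
\begin{proof}
A trace has $\OO(TB)$ bits and fixes all instructions and addresses. Compose these instructions, connecting each bit that is read to the gate or input that last supplied it. Every bit produced by the MMU depends on one row and one column of the operands, hence on $2sB$ bits, and becomes a special gate. So does each of the $\OO(B)$ bits produced by a scalar instruction, including the new control state. By induction on the step number, the circuit simulates the run faithfully up to and including the first control state that differs from $\pi$. This proves the last two claims.
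\end{proof}

\begin{theorem}[Step lower bound]\label{thm:lb1}
Every MMV-RAM algorithm for one of the three segmented problems with work at most $W\ge2$ takes
\[
\Omega\left(1+\frac{\log n}{\log(sB+\log W)}\right)\text{ steps}.
\]
\end{theorem}
\begin{proof}
Let $T\ge1$ be the number of steps. We may assume $T\le\log n\le B$. Take a single segment and a uniform $\vx\in\{0,1\}^n$, and fix the random bits. One fixed bit of the correct output is the parity of $\vx$.

For each trace $\pi$, take the conjunction of this output bit of $\mathcal C_\pi$ with the test that the computed control states equal $\pi$. Then take the disjunction over $\pi$, and replace each special gate by a DNF with $2^{\OO(sB)}$ gates. The resulting circuit has depth $d=\OO(T)$ and agrees with parity with probability at least $2/3$. Since $V+RsB\le W$, it has at most $c$ gates, where
\[
\log c=\OO(TB+sB+\log W).
\]
Its correlation with parity is at least $1/3>2^{-2}$, so Theorem~\ref{thm:imp} gives $n<2\Lambda(c,d)$. Taking logarithms and using $T\le B$ yields $\log n=\OO(T\log(sB+\log W))$.
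\end{proof}

\subsection{The balance between MMU work and steps}

We next show that an algorithm must pay in steps for using few rows. A single parity is not a suitable hard instance here, because the right operand lets the MMU inspect $s^2$ words while producing only one row. We count the bits that the MMU \emph{produces}, and compare them with the number of independent parities in the output.

\begin{lemma}\label{lem:product}
Let $d,F\ge2$ and $\ell\ge2\Lambda(F^{d+1},d+2)$. Consider a circuit of depth at most $d$ and fan-in at most $F$, with outputs $g_1,\dots,g_m$, whose variables are partitioned into $m$ groups of size $\ell$. Let $p_i$ be the parity of group $i$. For a uniform input,
\[
\Pr[g_i=p_i\text{ for all }i]\le(3/4)^m.
\]
\end{lemma}
\begin{proof}
The probability equals
\[
\EE\prod_{i=1}^m\frac{1+(-1)^{g_i+p_i}}2=2^{-m}\sum_{S\subseteq\{1,\dots,m\}}E_S,
\qquad E_S=\EE\prod_{i\in S}(-1)^{g_i+p_i}.
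\]
It suffices to show $|E_S|\le2^{-|S|}$, since the sum is then at most $(3/2)^m$.

Let $\sigma=|S|\ge1$. Fix the variables outside the groups in $S$ arbitrarily, which leaves $N=\sigma\ell$ variables, and put $\chi=\prod_{i\in S}(-1)^{p_i}$. For $a\in\{0,1\}^S$, let $H_a$ be the indicator that $g_i=a_i$ for all $i\in S$. Each output depends on at most $F^d$ gates. Hence $H_a$ has a circuit of depth at most $d+2$ with at most $\sigma(F^d+1)+1\le F^{d+1}N$ gates. Since $H_a=(1-(-1)^{H_a})/2$ and $\EE\chi=0$, Theorem~\ref{thm:imp} gives $|\EE(H_a\chi)|\le2^{-2\sigma}$. The function $\prod_{i\in S}(-1)^{g_i}$ is a signed sum of the $2^\sigma$ indicators $H_a$, so its correlation with $\chi$ is at most $2^{-\sigma}$ in absolute value. Averaging over the fixed variables completes the proof.
\end{proof}

\begin{theorem}[Few rows force many steps]\label{thm:lb2}
Let $w\ge1$, $1\le K\le n$ and $\rho=B/\lfloor\log(M+1)\rfloor$. Every MMV-RAM algorithm for one of the three segmented problems that has vector work at most $wnB$ and uses at most $n/(sK)$ rows takes
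\[
\Omega\left(\frac{\log(K/\rho)}{\log\log(4wK)}\right)\text{ steps}.
\]
\end{theorem}
\begin{proof}
Let $T\ge1$ be the number of steps and $\ell=\lfloor(K/\rho)^{1/4}\rfloor$. We may assume that $\ell$ exceeds a sufficiently large constant and that $T\le\log\ell$, since the claim is immediate otherwise.

\emph{The instance.} Put $\beta=\lfloor\log(M+1)\rfloor$, $h=\lfloor\log\ell\rfloor+1$ and $q=\lceil\beta/h\rceil$. Fix flags that define $\lfloor n/\ell\rfloor$ segments of length $\ell$. Any remaining positions form one more segment and hold zeros. In the full segments set
\[
\vx(i)=\sum_{j=0}^{q-1}y_{ij}2^{hj},
\]
with independent uniform bits $y_{ij}$. Since $h(q-1)\le\beta-1$, we have $0\le\vx(i)\le2^\beta-1\le M$. Since $\ell<2^h$, no carry passes between the $h$-bit fields when a segment is summed. Thus bit $hj$ of a segment total is the parity of the $y_{ij}$ with $i$ in that segment. The correct output therefore contains, at fixed addresses, the parities of $m=q\lfloor n/\ell\rfloor$ disjoint groups of $\ell$ variables. Fix the random bits of the algorithm for this distribution.

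From $h\le\ell$ we get $m\ge n\beta/(2\ell^2)=nB/(2\rho\ell^2)$. Together with $\rho\ell^4\le K\le n$ and $T\le\ell$, this gives
\begin{equation}\label{eq:help}
\frac{nB}K\le\frac{2m}{\ell^2},\qquad TB\le\frac{\ell nB}K\le\frac{2m}\ell,\qquad m\ge\frac{\ell^2}2.
\end{equation}

\emph{Fixing the help bits.} Let $F=wK\ge2$. In each circuit $\mathcal C_\pi$ of Lemma~\ref{lem:trace}, mark all special gates and all ordinary gates of fan-in greater than $F$. There are at most $nB/K+\OO(TB)$ gates of the first kind and at most $wnB/F=nB/K$ of the second. The \emph{transcript} of an input consists of its trace $\pi$ and the values of the marked gates of $\mathcal C_\pi$. By~\eqref{eq:help} there are $2^{\OO(m/\ell)}$ transcripts. So, for some transcript, the probability that it occurs and the algorithm is correct is at least
\[
\tfrac23\cdot2^{-\OO(m/\ell)}>(3/4)^m,
\]
where we use that $\ell$, and hence $m$, is large.

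Replace the marked gates of the corresponding $\mathcal C_\pi$ by their values in this transcript. We obtain an ordinary circuit of fan-in at most $F$ and depth $d=\OO(T)$. It agrees with the algorithm on every input with this transcript, so it computes all $m$ parities with probability greater than $(3/4)^m$. By Lemma~\ref{lem:product}, $\ell<2\Lambda(F^{d+1},d+2)$. As $d=\OO(\log K)$, this implies
\[
\log\ell=\OO\big(d(\log d+\log\log(4F))\big)=\OO\big(T\log\log(4wK)\big).\qedhere
\]
\end{proof}

\section{Segmented operations in MMV-RAM}\label{sec:algorithms}

We now turn to algorithms, beginning with the unsegmented scan. A \emph{pass of length $m$} is a sequence of $\OO(1)$ steps that uses $\OO(1+m/s)$ rows and $\OO((m+s)B)$ vector work. Constant-depth adders need a superlinear number of wires~\cite{cflb}, so we first move additions to the MMU.

\begin{lemma}\label{lem:add}
The exact element-wise sum of two vectors of $m$ integers in $\{0,\dots,2^b-1\}$ can be computed in a pass of length $m$. So can their difference modulo $2^b$.
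\end{lemma}
\begin{proof}
Interleave the vectors by a rewiring, with $\lfloor s/2\rfloor$ pairs per row and zeros in unused positions. Multiply by the matrix whose column $j<\lfloor s/2\rfloor$ has ones in rows $2j$ and $2j+1$, all other entries being zero, and collect the results. For subtraction use $u-v\equiv\neg(\neg u+v)\pmod{2^b}$, where $\neg$ complements the low $b$ bits.
\end{proof}

The next fact is the usual way of reducing the sum of several integers to one addition (cf.~\cite{csv}). We will use it on both units.

\begin{fact}\label{fact:digits}
Write at most $2^h$ nonnegative integers in base $2^h$, and let $c_j$ be the sum of their $j$-th digits. Given the $c_j$, the sum of the integers modulo $2^b$ is obtained by a rewiring and one addition of $b$-bit integers.
\end{fact}
\begin{proof}
The sum is $\sum_{j\text{ even}}c_j2^{hj}+\sum_{j\text{ odd}}c_j2^{hj}$. Since $c_j<2^{2h}$, the terms within each of these two sums occupy disjoint bit positions. Truncate both to $b$ bits and add.
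\end{proof}

\begin{theorem}[Scan]\label{thm:scan}
For $m\le n$, the scan modulo $2^b$ of a vector of length $m$ can be computed with $\OO(1+\log_{sB}m)$ steps, $\OO(1+m/s)$ rows and $\OO((m+s)B)$ vector work.
\end{theorem}
\begin{proof}
Use contraction with block length $k=\max\{s,\min\{m,\lfloor\sqrt b\rfloor\}\}$. We claim that a round is a pass of length $m$. The update is covered by Lemma~\ref{lem:add}. If $k=s$, the local scans are one multiplication by $\mathbf U_s$, as in~\cite{zm}, and the results are smaller than $s2^b\le2^{2b}$.

Otherwise $s<k\le\min\{m,\sqrt b\}$. Pad the last block with zeros and put $h=\lceil b/k\rceil$, so that $k\le h$ and $hk<2b$. Write the entries of a block as $x_i=\sum_{j<k}x_{ij}2^{hj}$ with $0\le x_{ij}<2^h$, for $0\le i<k$. By a rewiring, form the $k$ words
\[
P_j=\sum_{i<k}x_{ij}2^{2hi}\quad(0\le j<k),\qquad\text{and let}\qquad u=\sum_{i<k}2^{2hi}.
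\]
In the product $P_ju$, the coefficient of each power $2^{2he}$ is a sum of at most $k$ digits, and so is smaller than $2^{2h}$. Hence there are no carries between the $2h$-bit fields. For $e<k$, field $e$ holds $\sum_{i\le e}x_{ij}$. The product has at most $4hk<8b\le B$ bits and does not overflow.

There are fewer than $2m$ words $P_j$ over all blocks. Store them $s$ to a row and multiply by $u\mathbf I_s$. Fact~\ref{fact:digits} and Lemma~\ref{lem:add} then give all local scans, with one addition per entry. This proves the claim.

Recurse until there is only one block. Every round but the last has length greater than $s$ and block length $k=\max\{s,\lfloor\sqrt b\rfloor\}$, for which $\log k=\Omega(\log(sB))$. There are therefore $\OO(1+\log_{sB}m)$ rounds. Their lengths $m_t$ decrease geometrically and satisfy $\sum_t(m_t+s)=\OO(m+s)$, which bounds the rows and the vector work.
\end{proof}

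\subsection{Segmented scan with linear vector work}

As in the SSCR algorithm of~\cite{ssz}, we first scan the whole input speculatively. It remains to subtract, in each segment, the total of the earlier segments. Define
\[
\FILL(\vv,\vf)(i)=\vv(a(i)),
\]
which copies the first value of every segment across that segment. The segment boundaries vary from row to row, whereas all rows are multiplied by the same matrix. We get around this by encoding the boundaries in the operands of additions.

\begin{lemma}\label{lem:fill}
For a vector $\vv$ of $m\le n$ entries with $b$ bits each, and flags $\vf$ with $\vf(0)=1$, the vector $\FILL(\vv,\vf)$ can be computed in a pass of length $m$.
\end{lemma}
\begin{proof}
Define a sequence of $mb$ elements of the selection monoid. For $0\le t<b$ and $0\le i<m$, element $tm+i$ is bit $t$ of $\vv(i)$ if $\vf(i)=1$, and is $\bot$ otherwise. Since $\vf(0)=1$, the prefix product at $tm+i$ is bit $t$ of $\vv(a(i))$. We compute these products by one contraction with block length $b$.

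For a block $e_0,\dots,e_{b-1}$, consider the addition of
\[
X=\sum_{i<b}[e_i=1]\,2^i\qquad\text{and}\qquad Y=\sum_{i<b}[e_i\ne0]\,2^i.
\]
Position $i$ generates a carry if $e_i=1$, kills the incoming carry if $e_i=0$, and propagates it if $e_i=\bot$. So the carry out of position $i$ is $[e_0\circ\dots\circ e_i=1]$. It is the exclusive or of the bits in position $i+1$ of $X$, $Y$ and $X+Y$. A second addition, with the roles of $0$ and $1$ exchanged, gives $[e_0\circ\dots\circ e_i=0]$. These two bits determine the local product. For all $m$ blocks this takes $2m$ additions, performed by Lemma~\ref{lem:add}, and $\OO(mb)$ further wires.

The contracted sequence consists of $m$ elements of constant size. By Lemma~\ref{lem:cfl}(i), its prefix products take one step and $\OO(m\log^*m)=\OO(mb)$ wires. The update takes $\OO(1)$ wires for each of the $mb$ positions.
\end{proof}

\begin{algorithm}[ht]
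\begin{algorithmic}[1]
\Procedure{SegScan}{$\vx,\vf$} \Comment{Length $m$, arithmetic modulo $2^b$}
\State $\xhat\gets\textsc{Scan}(\vx)$ \Comment{Theorem~\ref{thm:scan}}
\State $\vv\gets(0,\xhat(0),\dots,\xhat(m-2))$
\State \Return $\xhat-\FILL(\vv,\vf)$ \Comment{Lemmas~\ref{lem:fill} and~\ref{lem:add}}
\EndProcedure
\end{algorithmic}
\caption{Segmented scan with reversion on the MMU}\label{alg:segscan}
\end{algorithm}

\begin{theorem}[Segmented scan]\label{thm:segscan}
For $m\le n$, Algorithm~\ref{alg:segscan} computes a segmented scan of length $m$ modulo $2^b$ within the bounds of Theorem~\ref{thm:scan}. Consequently, the segmented scan and the in-place segmented sum of length $n$ can be computed exactly with
\[
\OO(1+\log_{sB}n)\text{ steps}\qquad\text{and}\qquad\OO\left(\MM(\tfrac ns)+nB\right)\text{ work}.
\]
Every MMV-RAM algorithm for either problem with work at most $2^{(sB)^{\OO(1)}}$ takes $\Omega(1+\log_{sB}n)$ steps.
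\end{theorem}
\begin{proof}
Entry $i$ of the result is $\sum_{j\le i}\vx(j)-\sum_{j<a(i)}\vx(j)=\vz(i)$. After the scan, the algorithm performs $\OO(1)$ passes of length $m$. For $m=n\ge s$ it uses $\OO(n/s)$ rows and $\OO(nB)$ vector work. The in-place sum is obtained by masking $\vz$ with the vector $\vf^-=(\vf(1),\dots,\vf(n-1),1)$ of segment ends. The lower bound is Theorem~\ref{thm:lb1}.
\end{proof}

\subsection{Improving the work complexity}

The work of Theorem~\ref{thm:segscan} is dominated by $\MM(n/s)=\kappa nB$. To reduce it, we shorten the input by a factor $K$ on the VCU before calling the MMU. Repeated halving would need $\log K$ rounds. We halve only until the vector is short enough to afford larger blocks, whose digit sums are computed from truth tables.

\begin{theorem}[Using fewer rows]\label{thm:rows}
Let $1\le w\le(nB)^{\OO(1)}$ and $1\le K\le n$, with $wK\ge\log\log B$. The segmented scan and the in-place segmented sum can be computed with
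\[
\OO\left(1+\log_{sB}\frac nK+\frac{\log K}{\log\log(4wK)}\right)\text{ steps},
\]
$\OO(wnB)$ vector work and $\OO(1+n/(sK))$ rows. If $K=n$, the MMU is not used.
\end{theorem}
\begin{proof}
Put
\[
Q=wK,\qquad L=\log(4Q),\qquad k=\max\{2,\lfloor L^{1/4}\rfloor\},\qquad G=4^{k^2}+\log^*b.
\]
The assumption $Q\ge\log\log B$ gives $\log^*b=\OO(\log L)$, and hence $G=2^{\OO(\sqrt L)}$. We use two kinds of rounds in the segmented monoid, both entirely on the VCU. Let $m$ be the current length.

A \emph{light round} has block length $2$. It consists of two layers of at most $m$ monoid operations, each a masking and an addition. By Lemma~\ref{lem:cfl}(ii) it takes $\OO(\log^*b)$ steps and $\OO(mB)$ work.

A \emph{heavy round} has block length $k$. Write the values in base $2^h$, where $h=\lceil\log k\rceil$. For each position in a block and each digit index $j$, compute the local segmented sum of the $j$-th digits up to that position. This number has $2h$ bits and depends on $k$ digits and $k$ flags, that is, on $k(h+1)\le k^2$ bits. Each of its bits has a DNF of size $\OO(k^22^{k^2})$. There are $2h\lceil b/h\rceil=\OO(bk)$ such bits per position, which cost $\OO(b4^{k^2})$ wires together. Fact~\ref{fact:digits} turns them into the value of the local product by one addition. Its flag is a disjunction of at most $k$ bits, and the update is one more monoid operation. With the adders of Lemma~\ref{lem:cfl}(i), the round takes $\OO(1)$ steps and $\OO(mBG)$ work.

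The algorithm has three phases, and the recursion stops early if the length reaches $1$.
\begin{enumerate}
\item Apply $t$ light rounds, where $t=0$ if $w\ge\sqrt Q$, and $t=\lceil\log G\rceil$ otherwise.
\item Apply $\lceil\log_kK\rceil$ heavy rounds.
\item Solve the remaining instance, of length at most $\lceil n/K\rceil$, by Algorithm~\ref{alg:segscan}.
\end{enumerate}
The updates are carried out in reverse order as the recursion returns. Contraction preserves the property that the first flag is $1$, so Phase~3 does compute the required prefix products. If $K=n$, Phase~3 is empty.

\emph{Steps.} If $t>0$, then $K>\sqrt Q$, so $L\le2+2\log K$. Phase~1 then takes
\[
\OO(t\log^*b)=\OO(\sqrt L\log L)=\OO(L/\log L)=\OO(1+\log K/\log L)
\]
steps. Phase~2 takes $\OO(1+\log K/\log L)$ steps because $\log k=\Omega(\log L)$. Phase~3 takes $\OO(1+\log_{sB}(n/K))$ steps.

\emph{Work.} After rounds whose block lengths have product $P$, the length is $\lceil n/P\rceil$. This is at most $2n/P$ whenever it exceeds $1$. Hence Phase~1 costs $\OO(nB)$ and Phase~2 costs $\OO(nBG/2^t)$. If $t>0$, then $G/2^t\le1$. If $t=0$, then $G=2^{\OO(\sqrt L)}=\OO(\sqrt Q)=\OO(w)$. Phase~3 uses $\OO(1+n/(sK))$ rows and $\OO(nB)$ vector work.

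Finally, in a heavy round we pad a vector shorter than $4^{k^2}$ to that length, and discard the extra outputs. This makes the size of the instruction polynomial in $B$ and in the length of its own operand. It adds $\OO(BG^2L)=\OO(BQ)=\OO(wnB)$ work in total.
\end{proof}

With $w=1$ and $K=n\ge\log\log B$, we get a vector-only algorithm with $\OO(nB)$ work and $\OO(\log n/\log\log n)$ steps. So the vector-only lower bound of~\cite{ssz} is attained with linear work. For general $K$, Theorem~\ref{thm:rows} meets the lower bounds of Section~\ref{sec:model}, which gives our main result.

\begin{theorem}[Step--work trade-off]\label{thm:tradeoff}
Suppose that $s\le\sqrt n$, $B\le n$ and $s\le\kappa\le(sB)^{\OO(1)}$, and that
\begin{equation}\label{eq:mild}
B\le n^{1/\log\log n}\qquad\text{or}\qquad\kappa\ge\log\log B.
\end{equation}
There is a constant $C$ such that the following holds for $CnB\le W\le n^{\OO(1)}$. The least number of steps of an MMV-RAM algorithm with work at most $W$ for the segmented scan, or for the in-place segmented sum, is $\Theta(\tau)$, where
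\[
\tau=\log_{sB}n+\frac{\log K}{\log\log(4\kappa)},\qquad K=\max\left\{1,\frac{\MM(n/s)}W\right\}.
\]
\end{theorem}
\begin{proof}
Put $w=W/(nB)$. Then $wK\ge\kappa$, with equality if $K>1$. The assumptions give $\log_{sB}n\ge2/3$ and $\kappa\le n^{\OO(1)}$.

\emph{Upper bound.} Let $c\ge1$ bound the constants in the vector work and in the row count of Theorem~\ref{thm:rows}. Set $C=2c$ and
\[
w'=\frac w{2c}\ge1,\qquad K'=\max\left\{4cK,\ \frac{\log\log B}{w'}\right\}.
\]
Then $w'K'\ge\max\{\kappa,\log\log B\}$. We claim that
\begin{equation}\label{eq:kprime}
\frac{\log K'}{\log\log(4\kappa)}=\OO(\tau).
\end{equation}
This is clear if $K'=4cK$. Otherwise $s\le\kappa<\log\log B$, so the first alternative of~\eqref{eq:mild} holds. Then $\log_{sB}n\ge\frac12\log\log n$, while $\log K'\le\log\log\log B\le\log\log n$. This proves~\eqref{eq:kprime}.

If $K'\le n/s$, apply Theorem~\ref{thm:rows} with $(w',K')$. The vector work is at most $W/2$. The number of rows is at most $2cn/(sK')\le n/(2sK)$, and these cost at most $W/2$. By~\eqref{eq:kprime} there are $\OO(\tau)$ steps.

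If $K'>n/s\ge\sqrt n$, apply Theorem~\ref{thm:rows} with $(w',n)$. The MMU is not used, and the work is at most $W/2$. The number of steps is $\OO(\log n/\log\log n)$. This is $\OO(\tau)$ by~\eqref{eq:kprime}, because $\log n\le2\log K'$ and $\log\log(4\kappa)=\OO(\log\log n)$.

\emph{Lower bound.} Since $\log W=\OO(B)$, Theorem~\ref{thm:lb1} gives the first term of $\tau$. For the second, assume $K>1$ and put $K''=\min\{K,n\}$. As $K\le\kappa\le n^{\OO(1)}$, we have $\log K''=\Theta(\log K)$. An algorithm with work at most $W$ has vector work at most $wnB$ and uses at most $W/\MM(1)=n/(sK)\le n/(sK'')$ rows. Also $wK''\le\kappa$. If $K''\ge\rho^2$, with $\rho$ as in Theorem~\ref{thm:lb2}, that theorem gives the second term.

If $K''<\rho^2$, we show that the second term is at most a constant times the first. When $M\ge n$, we have $\rho=\OO(1)$, and the second term is $\OO(1)$. When $M<n$, we have $\rho\le B=\OO(\log n)$, so $\log K=\OO(\log\log n)$. If moreover $\log s\ge\sqrt{\log n}$, the second term is $\OO(1)$ because $\kappa\ge s$. Otherwise the first term is $\Omega(\sqrt{\log n})$ and dominates.
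\end{proof}

\begin{corollary}[Linear total work]\label{cor:linear}
Let $M\le n^{\OO(1)}$, $s\le\sqrt n$ and $s\le\kappa\le(sB)^{\OO(1)}$. With total work at most $CnB$, for any sufficiently large constant $C$, the optimal number of steps for the segmented scan and for the in-place segmented sum is
\[
\Theta\left(\frac{\log n}{\log(s\log n)}+\frac{\log s}{\log\log(4s)}\right).
\]
It is within a constant factor of the optimum over all algorithms with polynomial work if and only if $\log s=\OO(\sqrt{\log n\log\log n})$.
\end{corollary}
\begin{proof}
Here $B=\Theta(\log n)$, so Theorem~\ref{thm:tradeoff} applies for large $n$, with $K=\Theta(\kappa)$. By Theorem~\ref{thm:segscan}, the first displayed term is the optimum for polynomial work. If $s<\log n$, both $\log\kappa$ and $\log s$ are $\OO(\log\log n)$, and the first term dominates. If $s\ge\log n$, then $\log\kappa=\Theta(\log s)$, which gives the formula. In that case the second term is at most a constant times the first exactly when $(\log s)^2/\log\log s=\OO(\log n)$. This is equivalent to the stated condition.
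\end{proof}

\subsection{Application: packed segmented sum}

The quadratic term in~\cite[Thm.~4.2]{ssz} comes from an all-to-all circuit that moves the segment totals to their final positions. We replace it by a radix-$r$ version of the classical concentration procedure (see~\cite{ns}).

\begin{theorem}[Packed segmented sum]\label{thm:packed}
For every fixed $\varepsilon>0$, the packed segmented sum can be computed with
\[
\OO(1+\log_{sB}n)\text{ steps}\qquad\text{and}\qquad\OO\left(\MM(\tfrac ns)+nB(sB)^\varepsilon(1+\log_{sB}n)\right)\text{ work}.
\]
Every MMV-RAM algorithm for this problem with work at most $2^{(sB)^{\OO(1)}}$ takes $\Omega(1+\log_{sB}n)$ steps.
\end{theorem}
\begin{proof}
Compute the in-place sum by Theorem~\ref{thm:segscan}, and the scan $\delta$ of $\neg\vf^-$ by Theorem~\ref{thm:scan}. The total at a segment end $i$ has to move $\delta(i)<n$ positions to the left. It carries $\delta(i)$ and a validity bit with it.

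Let $r\ge2$ be the largest power of two not exceeding $\min\{n,2(sB)^\varepsilon\}$. In stage $t=0,\dots,\lceil\log_rn\rceil-1$, each total moves left by $r^t$ times the $t$-th base-$r$ digit of its displacement. After $t$ stages, the total that started at $i$ is at $i-(\delta(i)\bmod r^t)$. For segment ends $i<j$ we have $0\le\delta(j)-\delta(i)<j-i$, and therefore
\[
(\delta(j)\bmod r^t)-(\delta(i)\bmod r^t)\le\delta(j)-\delta(i)<j-i.
\]
So two totals never occupy the same position.

In stage $t$, position $p$ inspects the positions $p+er^t$ for $0\le e<r$. It takes the valid item, if any, whose $t$-th digit is the corresponding $e$, and otherwise becomes zero and invalid. This is a constant-depth circuit of size $\OO(nrB)$. There are $\OO(1+\log_{sB}n)$ stages. The lower bound is Theorem~\ref{thm:lb1}.
\end{proof}

\section{Conclusion \& future work}\label{sec:conclusion}

For $2\le s\le n$ and polynomial work, the three segmented problems take $\Theta(1+\log_{sB}n)$ steps in MMV-RAM. In particular, for polynomially bounded entries, the MMU gives an asymptotic speed-up over the VCU exactly when $s$ is superpolylogarithmic in $n$. Under the assumptions of Theorem~\ref{thm:tradeoff}, we also determined the optimal step count for segmented scans and in-place sums at every polynomial work budget above a constant multiple of $nB$.

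Two questions are left open. The first is the optimal work for packed sums. This problem includes shifting a vector by a data-dependent amount, and our lower bounds do not capture the cost of that movement. The second is the trade-off when~\eqref{eq:mild} fails, that is, for very long words and an MMU whose cost is almost linear in the word length.

\appendix
\section{Appendix}

\subsection{Circuits for selection and addition}\label{app:selection}

\begin{proof}[Proof of Lemma~\ref{lem:cfl}]
Encode a monoid element by two bits, and pad with $\bot$ where needed. The first three constructions below have constant depth.

\emph{One product with $\OO(m)$ wires.} Among $g$ bits, the last $1$ can be marked with $\OO(g^2)$ wires. Split the input into $\lceil\sqrt m\rceil$ consecutive groups of $\lceil\sqrt m\rceil$ elements. Determine which groups contain an element other than $\bot$, and mark the last such group. Extract it by masking and disjunction. Then mark and extract its last element other than $\bot$, returning $\bot$ if there is none. Each stage has $\OO(m)$ wires.

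\emph{All prefixes with $\OO(m\log m)$ wires.} Let $m\ge2$ be a power of two. Compute the products of all dyadic intervals in parallel by the first construction. Each prefix is a product of $\OO(\log m)$ of them, to which the first construction applies again.

\emph{All prefixes with $\OO(m\log^*m)$ wires.} Let $m_0=m$, and let $m_{j+1}$ be the largest power of two not exceeding $\log m_j$, until $m_J=1$. Then $J=\OO(\log^*m)$. Do the following for all $j<J$ in parallel. Compute the products of all aligned intervals of length $m_{j+1}$ directly from the input, with $\OO(m)$ wires. Inside each aligned interval of length $m_j$, compute all prefixes of these products by the second construction. This takes $\OO((m/m_{j+1})\log m_j)=\OO(m)$ wires. Every prefix of the input is a product of at most one such value for each $j$, as one sees by writing its length in the mixed radix given by the $m_j$. The first construction finishes with $\OO(J)$ wires per output. This proves~(i).

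For~(ii), apply $\lceil\log\log^*m\rceil$ contractions with block length $2$, and use~(i) on the remaining $\OO(m/\log^*m)$ elements.

To add two integers, give a bit position the value $1$ if both input bits are $1$, the value $0$ if both are $0$, and $\bot$ otherwise. A carry leaves a position exactly when the prefix product there is $1$. Each bit of the sum then needs $\OO(1)$ further wires.
\end{proof}

\subsection{VCU instructions}

Table~\ref{tab:vcu} lists the vector instructions used in Section~\ref{sec:algorithms}. They form a fixed finite set of families whose depth is bounded by an absolute constant. Their wiring is given by elementary arithmetic on indices and on the integer arguments. The truth tables in a heavy round are those of segmented sums of $k$ digits, and an entry can be evaluated in $\OO(k^2)$ space. Hence every circuit can be generated in space logarithmic in its size and the problem parameters.

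\begin{table}[ht]
\centering
\caption{Vector instructions on $m$ elements. An element is a word, except in the third line.}\label{tab:vcu}
\small
\begin{tabular}{lll}
\hline
Instruction & Size & Used in\\
\hline\hline
Rewirings: shift, interleave, gather, broadcast, pack, transpose & $\OO((m+s)B)$ for MMU layouts, else $\OO(mB)$ & throughout\\
Bitwise operations and masks & $\OO(mB)$ & throughout\\
Prefix products in the selection monoid & $\OO(m\log^*m)$ & Lemma~\ref{lem:fill}\\
Addition in one step & $\OO(mB\log^*b)$ & heavy rounds\\
Addition in $\OO(\log^*b)$ steps & $\OO(mB)$ in total & light rounds\\
Local digit sums, block length $k$ with $4^{k^2}\le m$ & $\OO(mB4^{k^2})$ & heavy rounds\\
Routing stage, radix $r\le m$ & $\OO(mrB)$ & Theorem~\ref{thm:packed}\\
\hline
\end{tabular}
\end{table}

\end{document}
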